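# Uncomputable Potentials: A Sharp Threshold for the Expected Potential Method on Counter Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which runtime bounds guarantee that a probabilistic counter program has a potential function that an algorithm can evaluate. Consider programs whose variables grow by at most a constant per step. Suppose that the expected runtime from every reachable configuration of magnitude $n$ is $O(B(n))$, where $B$ is nondecreasing and computable.

If $\sum 1/B(n)$ diverges, there is a computable potential function within a factor $1+\varepsilon$ of the expected runtime, even under nondeterminism. For programs without procedure calls and $B(n)=n\log n$, two linear programs evaluate it in time polynomial in $n$.

If the sum converges and $B$ meets a mild constructibility condition, some counter program obeys the bound and has no computable potential function at all. This already happens for $n\log^2 n$. No choice of computable base functions, invariants and rewrite functions then yields any finite bound.

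We also identify the oracles that compute potential functions under every computable runtime bound. Finally, for Turing machines whose remaining runtime has polynomial second moments, the existence of polynomially bounded, polynomial-time potential functions is equivalent to the derandomization of promise-BPP.

## 1 Introduction

Most automatic analyses of expected cost search for a *potential function*. This is a nonnegative function of the program state that pays, on average, for the next step and for its own next value. Ranking supermartingales [4], upper invariants for expected runtimes [11], and the expected potential method of Ngo, Carbonneaux and Hoffmann [17] all have this form.

The system of [17] accepts any set of *base functions*, combines them linearly, and finds the coefficients by LP solving. When it fails, the natural response is to supply richer base functions. The known completeness theorems encourage this, because the expected cost, when finite, is itself a potential function. However, they do not say whether any potential function can be *evaluated*.

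For terminating deterministic programs this is never an obstacle: the number of remaining steps is computed by running the program. We show that probabilistic programs are different.

```
e = 0; t = 1;
while (coin()) e = e + 1;
b = coin();
while (true) {
  one step of M on input e;
  if (this step outputs a bit a) {
    assert a == b;
    i = t; while (i > 0) { i = i - 1; tick(1); }
    b = coin();
  }
  t = 2*t  ⊕_{1/2}  stop;
}
```
*Figure 1. A guessing game. The machine M is deterministic and never reads b.*

The program in Figure 1 guesses the outputs of a machine $M$ and stops at its first wrong guess. It guesses the first $j$ outputs correctly with probability $2^{-j}$, and each doubling of $t$ is offset by a halving of the survival probability. So its expected cost is at most 1, whatever $M$ does.

If each guess is moved to just before the assertion, the distribution of the cost is unchanged, and the potential $t$ at the loop head proves the bound. For the program as written, we give a machine $M$ for which no computable potential function exists.

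This is a different phenomenon from undecidability. Undecidability says that no algorithm finds certificates for all programs. Here one fixed program has no computable certificate to find, however loose a bound we accept.

To locate the boundary, let $B(n)$ bound the expected remaining runtime from reachable configurations of magnitude $n$. We make the following contributions.

- For programs of bounded growth with $\sum 1/B(n)=\infty$, we construct computable potential functions that are tight up to $1+\varepsilon$ (Theorem 1).
- For every regular $B$ (Section 2.2) with $\sum 1/B(n)<\infty$, we construct a counter program with no computable potential function. Ghost variables and multi-step drift conditions do not help (Theorem 2).
- For call-free programs of bounded growth with polynomial-time guards, $B=O(n\log n)$ guarantees potential functions that can be evaluated in time polynomial in $n$. No regular $B=\omega(n\log n)$ does (Theorems 1 and 3).
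- We characterize the oracles that restore completeness under computable runtime bounds, and relate efficient potential functions to derandomization (Theorems 4 and 5).

## 2 Probabilistic programs

### 2.1 Essential notions

**Configurations.** A program induces a Markov decision process. A configuration $s$ is either final or has a finite nonempty set $A(s)$ of successor distributions. Each distribution has finite support and rational probabilities. We write $\mu(f)$ for the expectation of $f$ under $\mu$. An *invariant* is any set of configurations closed under successors. It need not be decidable.

**Cost.** A step from $s$ has a computable rational cost $c(s)\in[0,1]$. Tick costs have this form after scaling. Let $V_c$ be the least function $f$ with values in $[0,\infty]$ such that

$$f(s)\ \ge\ c(s)+\mu(f)\qquad\text{for all nonfinal } s \text{ and all } \mu\in A(s). \tag{1}$$

This is the supremum over schedulers of the expected total cost [19]. When every step costs 1, we write $V$ and call it the *expected runtime*.

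**Potential functions.** A *potential function* on an invariant $I$ is a function $\Phi:I\to[0,\infty)$ that satisfies (1) on $I$. By leastness, $\Phi\ge V_c$ on $I$. A *runtime potential* is a potential function for unit costs, and hence for every $c$.

We call $\Phi$ *computable* if an algorithm approximates $\Phi(s)$ to any requested precision for $s\in I$. Unless stated otherwise, $I$ is the set of reachable configurations. It is the smallest possible invariant, so it gives the strongest negative results.

### 2.2 Syntax and size

We use the integer language of [17]. It has assignments, sampling, probabilistic and nondeterministic branching, loops, calls, assertions and ticks. Branches and sample values of probability zero are excluded. Each atomic command, test and branching takes one step. A failed assertion and the command `stop` end the run.

The *size* $|s|$ is the largest absolute value of a variable plus the height of the call stack. A program has *bounded growth* if there is an integer $\Delta\ge1$ with $|s'|\le|s|+\Delta$ for every successor $s'$ of $s$. Additive updates, copies and resets are allowed under this condition.

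A *counter program* uses only increments, decrements, tests against zero, fair coins, ticks and `stop`. It has no calls and no nondeterminism, and it starts with all variables zero. A *polynomial-time guard* is a test, executed in one step, that is decidable in time polynomial in $|s|$. All guards of [17] are of this kind.

A *bound* is a nondecreasing computable function $B:\mathbb N\to\mathbb N_{\ge1}$. A program *runs within $O(B)$* if $V(s)=O(B(|s|))$ uniformly over all reachable $s$.

A bound is *regular* if there is a nondecreasing $\beta:\mathbb N\to\mathbb N$ such that

$$2^{\beta(k)}=\Theta(B(2^k))$$

and a deterministic counter machine computes $\beta(k)$ in $O(2^k)$ steps. Every bound of order $n^a(\log n)^b(\log\log n)^d$ with nonnegative rational exponents is regular.

## 3 Potential functions as predictors

This section explains informally where the threshold comes from.

### 3.1 Manual analysis of a guessing loop

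Consider the following loop for $x\ge0$. Its expected cost is 2.

```
do { b = coin(); tick(1); } while (b == x mod 2);
```

Let $a=x\bmod2$. Let $S$ be the potential at the start of a repeated iteration, and let $\Phi_b(x)$ be the potential just after the guess $b$. Inequality (1) gives

$$S\ge\tfrac12\big(\Phi_0(x)+\Phi_1(x)\big),\qquad \Phi_a(x)\ge1+S .$$

Hence $\Phi_a(x)>\Phi_{1-a}(x)$. The potential function must know the right guess before the program checks it.

In particular, $\Phi_0-\Phi_1$ alternates in sign. Every function of $x$ built from polynomials and $\max(0,\cdot)$ has eventually constant sign, so such base functions fail at every degree.

### 3.2 Waiting for the answer

Now replace parity by a computation that may not terminate. The program cannot wait forever, so it gives up at random and is still running at time $t$ with probability about $1/B(t)$. A correct guess confirmed at time $t$ costs $B(t)$. A late answer then matters as much as an early one, and the potential function has to predict it.

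The expected time spent waiting is about $\sum_t1/B(t)$. If this sum converges, the program can afford to wait. If it diverges, we will see that a finite lookahead always suffices.

### 3.3 Limitations

Our counterexamples come from diagonalization, and we do not claim that they are typical. Our positive theorem assumes a runtime bound at all reachable configurations and does not decide whether that bound holds. Its potential functions are algorithms rather than closed forms. Their evaluation time is measured in the magnitude of the variables, not in their bit length.

## 4 Derivations and credit invariants

The system of [17] derives triples $\{\Gamma;Q\}\,P\,\{\Gamma';Q'\}$. Here $\Gamma$ is an arbitrary predicate on states, and $Q$ is a rational linear combination of base functions that is nonnegative on $\Gamma$. Each command has a syntax-directed rule. A weakening rule may subtract *rewrite functions*, which are combinations of base functions that are nonnegative in the current context.

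**Lemma 1.** *Let $P$ be call-free. A derivation for $P$ with computable base functions, whose precondition contains the initial states, yields a computable potential function. Conversely, a total computable rational function that is a potential function on an invariant yields a derivation with computable base functions and the same bound.*

*Proof.* Each occurrence of a command other than a sequence is the subject of one syntax-directed rule application. Attach the precondition of that application to the command's location, and give final configurations potential 0. Each rule ensures that contexts are preserved by a step and that (1) holds. The weakenings between consecutive locations only enlarge contexts and lower potentials.

For the converse, take the sections of the invariant as contexts. Take as base functions the constant 1, the functions $\Phi(\ell,\cdot)$ for all locations $\ell$, and their substitution instances under the assignments that lead to $\ell$. Each inequality needed is then an instance of (1) or of $\Phi\ge0$. The difference of its two sides serves as a rewrite function. ∎

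Our main negative result excludes a wider class of certificates.

**Definition.** A *credit invariant* is a set $C$ of pairs $(s,q)$, with $q\in\mathbb Q_{\ge0}$, that has the following property. For every $(s,q)\in C$ with $s$ nonfinal and every $\mu\in A(s)$, there are pairs $(s',q_{s'})\in C$, one for each $s'$ in the support of $\mu$, such that

$$q\ge c(s)+\sum_{s'}\mu(s')\,q_{s'} .$$

Such a family of pairs is a *split*. An *effective certificate* is a computably enumerable credit invariant that contains a pair for the initial configuration.

**Lemma 2.** *Each of the following yields an effective certificate.*

1. *A potential function that is computable, or only computably approximable from above.*
2. *A computable nonnegative function of the entire run so far that satisfies (1). This covers ghost variables maintained by terminating deterministic code.*
3. *A computable $G\ge0$ such that every reachable nonfinal $s$ has some $N\ge1$ with $G(s)\ge(\mathcal T^NG)(s)$. Here $\mathcal Tf(s)=c(s)+\max_{\mu\in A(s)}\mu(f)$ for nonfinal $s$, and $\mathcal Tf(s)=0$ otherwise.*

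*Proof.* For item 1, take all $(s,q)$ with $s$ reachable and $q>\Phi(s)$. This set is enumerable, and the strict inequality leaves room for a rational split. For item 2, do the same for runs and keep only their last configurations. For item 3, the function $W=\inf_{j\ge0}\mathcal T^jG$ is computably approximable from above. At reachable nonfinal configurations, $W=\inf_{j\ge1}\mathcal T^jG\ge\mathcal TW$, so item 1 applies. ∎

## 5 Computing potential functions with LP solvers

Fix a program with growth constant $\Delta$, a bound $B$ with $\sum1/B(n)=\infty$, and a rational $\varepsilon\in(0,1]$.

**Generating linear constraints.** Charge $c+\varepsilon$ per step, and end the run as soon as the size exceeds $m$. Let $U_m$ be the resulting maximal expected cost. Only finitely many configurations have size at most $m$, so $U_m(s)$ is given by a finite linear program.

**Combining the solutions.** The function $U_m$ satisfies (1) with slack $\varepsilon$, but only up to size $m$. We spend the slack on moving slowly from one truncation to the next. Define

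$$h(n)=\frac{\varepsilon}{2\Delta}\sum_{i=0}^{n-1}\frac1{B(i+\Delta)},\qquad m_j=\max\{n: h(n)<j+1\}.$$

The numbers $m_j$ are finite because the series diverges. For $j\in\mathbb N$ and $0\le\theta<1$, put

$$\widehat U_{j+\theta}=(1-\theta)\,U_{m_j}+\theta\,U_{m_{j+1}},\qquad \Phi(s)=\widehat U_{h(|s|)}(s). \tag{2}$$

**Theorem 1 (Completeness below the threshold).** *Let $P$ have bounded growth, and let $I$ be an invariant on which $V(s)\le B(|s|)$, where $B$ is a bound with $\sum1/B(n)=\infty$. For every cost function $c$ and rational $\varepsilon\in(0,1]$, there is a total computable rational function $\Phi$ that is a potential function on $I$ and satisfies*

$$V_c\le\Phi\le V_c+\varepsilon V\quad\text{on } I .$$

*If $P$ is call-free with polynomial-time guards and $B(n)=O(n\log n)$, then $\Phi(s)$ can be computed in time polynomial in $|s|$. The polynomial depends on $P$, $B$ and $\varepsilon$, and costs are taken to be unit costs or ticks.*

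*Proof.* One step raises the index in (2) so little that the potential of a successor grows by at most $\varepsilon$. Appendix A gives the details. ∎

For unit costs we obtain $V\le\Phi\le(1+\varepsilon)V$. Thus a coarse bound below the threshold determines a computable certificate that is nearly exact at every configuration of $I$.

## 6 Incompleteness of the analysis

Let $B$ be regular, and write $W_k=2^{\beta(k)}$. Fix a standard enumeration $\varphi_0,\varphi_1,\ldots$ of the partial computable functions $\mathbb N\times\{0,1\}^*\to\mathbb Q$.

**The machine $M$.** On input $e$, the machine keeps the word $u$ of its outputs so far. It computes $\varphi_e(e,u0)$ and $\varphi_e(e,u1)$, outputs a bit $a$ that minimizes $\varphi_e(e,ua)$, and repeats. Ties go to 0. If a computation diverges, $M$ runs forever without further output. We implement $M$ as a deterministic counter machine, whose speed is irrelevant.

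**The program $P_B$.** Figure 2 adapts Figure 1 to unit increments.

```
e = 0; t = 2;
while (coin()) e = e + 1;
b = coin();                                  // a guess
for k = 0, 1, 2, ... {                       // stage k, t = 2^(k+1)
  (i)   one step of M on input e;
  (ii)  if this step outputs a bit a:
            if a != b then stop;
            execute tick(1) exactly W_k times;       // a payment
            b = coin();                              // a guess
  (iii) double t by increments and decrements;
  (iv)  flip β(k+1) - β(k) coins, and stop at the first tails;
}
```
*Figure 2. The counter program $P_B$.*

**Theorem 2 (Incompleteness above the threshold).** *Let $B$ be regular with $\sum1/B(n)<\infty$. Then $P_B$ runs within $O(B)$ and has no effective certificate, either for its ticks or for its runtime. In particular, it has no computable potential function, and the system of [17] derives no bound for it from computable base functions.*

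*Proof.* Given an index for a certificate, $M$ always confirms the guess that receives less credit. The credit divided by $W_k$ then falls by at least 1 with each payment. See Appendix B. ∎

Theorems 1 and 2 give the exact boundary.

**Corollary.** *Let $B$ be regular. Every counter program that runs within $O(B)$ has a computable runtime potential if and only if $\sum1/B(n)=\infty$.*

For example, the answer is positive for $n\log n\log\log n$ and negative for $n\log n(\log\log n)^2$.

The hypotheses of Theorem 1 cannot be dropped. A bound at the initial configuration alone does not suffice, since $P_B$ has finite expected runtime there. Bounded growth is needed too: the program of Figure 1 runs within $O(n)$, and Appendix B shows that it has no effective certificate.

The threshold for polynomial time is also sharp.

**Theorem 3.** *Let $B$ be regular with $B(n)/(n\log n)\to\infty$. There is a counter program, extended with polynomial-time guards, that runs within $O(B)$ and has no rational runtime potential computable in time polynomial in $|s|$.*

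*Proof.* See Appendix C. ∎

## 7 Oracles and derandomization

We next ask how much extra power restores completeness. Let $\psi_0,\psi_1,\ldots$ enumerate the partial computable functions on $\mathbb N$. An oracle has *PA degree* if it computes a function $Z:\mathbb N\to\{0,1\}$ with $Z(i)\ne\psi_i(i)$ whenever $\psi_i(i)$ is defined.

These are exactly the oracles that compute a complete consistent extension of Peano arithmetic. They are also exactly those that compute a member of every nonempty computably bounded $\Pi^0_1$ class [6].

**Theorem 4.** *The following are equivalent for an oracle $X$.*

1. *$X$ has PA degree.*
2. *Every program with a fixed initial configuration that runs within some computable bound has an $X$-computable runtime potential.*
3. *Every counter program that runs within $O(n^2)$ has an $X$-computable runtime potential.*

*Proof.* See Appendix D. ∎

The examples behind Theorems 2 and 4 rely on heavy tails. With lighter tails, the remaining obstacle is derandomization. In the next theorem, $|s|$ is the length of a Turing machine configuration, including its input, and $T$ is the number of remaining steps.

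**Theorem 5.** *The following are equivalent.*

1. *promise-BPP = promise-P.*
2. *Every probabilistic Turing machine with $\mathbb E_s[T^2]\le\mathrm{poly}(|s|)$ at all reachable configurations has a rational runtime potential that is polynomially bounded and computable in polynomial time.*

*Proof.* See Appendix E. ∎

Item 2 asks for no precision. Any polynomial bound will do.

## 8 Related work

**Resource bound analysis.** The expected potential method [17] has been extended to functional programs [23] and to higher moments [22]. These systems search within fixed families of computable functions. For deterministic programs, Pham and Hoffmann [18] show that every polynomial-time Turing machine can be simulated by a typable program that carries a supply of potential. Theorem 2 shows that adding such a supply as ghost state to a given probabilistic program does not always work.

**Analysis of probabilistic programs.** Completeness of unrestricted potential functions goes back to Foster [7]. Versions for programs appear in [2, 5, 11]. Batz et al. [1] prove relative completeness for an assertion language with suprema and infima, and Majumdar and Sathiyanarayana [15] give complete termination rules. These results do not provide computable potential functions. Theorem 2 shows that a complete language of inductive upper bounds must contain uncomputable functions, even if only finiteness is to be proved.

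Rules that use a sequence of invariants indexed by a time horizon [11] are not affected, because the expected cost of the first $N$ steps is computable.

Hardness results [8, 10] concern deciding properties uniformly over all programs. Kordabad et al. [13] give a system that has no polynomial drift certificate for almost-sure reachability. Expected runtimes of probabilistic one-counter automata can be approximated efficiently [3]. We know of no earlier result that excludes all computable potential functions under a polynomial runtime bound, or that identifies the threshold. The multi-step conditions of Lemma 2 follow [16].

**Computability and derandomization.** Defeating a computable martingale by following its smaller branch is a classical idea [6, 21]. The new step here is to realize this game in a program with nearly linear expected runtime at every reachable configuration. The slowly varying cutoff in (2) is a standard device in analysis, and the divergence condition is that of Osgood.

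The closest work to Theorem 4 is by Greenberg, Miller and Nies [12], who relate the domination of computably enumerable martingales to PA degrees. The case distinction in Appendix D follows their argument.

Potential functions act as pessimistic estimators [20]. Goldreich [9] and Li, Pyne and Tell [14] prove equivalences with derandomization in the same spirit as Theorem 5.

## 9 Conclusion

For counter programs and regular runtime bounds, computable potential functions are guaranteed exactly when $\sum1/B(n)$ diverges. Below this threshold, linear programming evaluates nearly exact ones. Above it, no enlargement of the set of computable base functions makes the method complete.

Our main counterexample is repaired by delaying a coin flip. It would be useful to know how much of the lost completeness such program transformations can recover.

## A Proof of Theorem 1

**Truncations.** By definition, $U_m$ is the least nonnegative function with

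$$U_m(s)\ge c(s)+\varepsilon+\mu(U_m) \tag{3}$$

for all nonfinal $s$ with $|s|\le m$ and all $\mu\in A(s)$. Both $U_{m+1}$ and $V_c+\varepsilon V$ satisfy these inequalities. Since $V_c\le V$, we get for $s\in I$

$$0\le U_m(s)\le U_{m+1}(s)\le V_c(s)+\varepsilon V(s)\le2B(|s|). \tag{4}$$

Consequently, for $s\in I$ the map $r\mapsto\widehat U_r(s)$ is nondecreasing and has Lipschitz constant at most $2B(|s|)$.

**The potential inequality.** Let $s\in I$ be nonfinal and let $\mu\in A(s)$. Put $n=|s|$, $r=h(n)$ and $j=\lfloor r\rfloor$. Then $n\le m_j\le m_{j+1}$, so both truncations in (2) satisfy (3) at $s$. Taking their convex combination gives

$$\Phi(s)\ge c(s)+\varepsilon+\mu(\widehat U_r).$$

Every successor $s'$ lies in $I$ and has size at most $n+\Delta$. Since $B$ is nondecreasing,

$$h(|s'|)\le h(n+\Delta)\le r+\frac{\varepsilon}{2B(n+\Delta)} .$$

Monotonicity and the Lipschitz bound give $\Phi(s')\le\widehat U_r(s')+\varepsilon$. Hence $\Phi(s)\ge c(s)+\mu(\Phi)$.

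So $\Phi$ is a potential function on $I$, and $\Phi\ge V_c$ there. The upper bound follows from (4).

**Evaluation.** If $s$ is final or $|s|>m$, then $U_m(s)=0$. Otherwise, list the nonfinal configurations reachable from $s$ without exceeding size $m$. Introduce a nonnegative unknown for each, and give their other successors the value 0. Impose (3) and minimize the unknown for $s$.

For $s\in I$ this linear program is feasible by (4), and its optimum is $U_m(s)$ by leastness. If it is infeasible, then $s\notin I$ and we return 0. This makes $\Phi$ total and computable.

**Polynomial time.** We may enlarge $B$ to $C(n+2)\lceil\log_2(n+2)\rceil$. Comparison with an integral gives a constant $\delta>0$ such that, for $m\ge n$,

$$h(m)-h(n)\ge\delta\,\big(\ln\ln(m+\Delta+2)-\ln\ln(n+\Delta+2)\big).$$

Since $h(m_{j+1})<j+2\le h(n)+2$, it follows that

$$m_{j+1}\le(n+\Delta+2)^{\exp(2/\delta)}.$$

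A call-free program with $d$ variables has $O(m^d)$ configurations of size at most $m$. So $h(n)$, $m_j$, $m_{j+1}$ and the optima of both linear programs are computable in time polynomial in $n$. ∎

## B Proof of Theorem 2

### B.1 Expected runtime

Cauchy condensation turns $\sum1/B(n)<\infty$ into

$$\sum_k2^k/W_k<\infty. \tag{5}$$

Apart from its payment, stage $k$ takes $O(2^k)$ steps. This includes computing $\beta(k)$ and $\beta(k+1)$ and clearing scratch counters. A payment takes $O(W_k)$ steps: build $W_k$ by repeated doubling and count it down.

We double $t$ by transferring it at rate two into a scratch counter and then transferring it back. One of the two counters is always at least $2^k$. Thus the size is at least $2^k$ throughout stage $k$, and at least $2^{k+1}$ during line (iv).

Consider a reachable configuration $s$ in stage $k$, before line (iv). A later stage $l$ is entered with probability at most $W_k/W_l$. By (5), the expected number of remaining steps outside payments is

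$$O\Big(\sum_{l\ge k}2^l\,W_k/W_l\Big)=O(W_k).$$

A payment in stage $k$ itself takes $O(W_k)$ steps. Let $l_1<l_2<\cdots$ be the later stages in which $M$ outputs a bit. These stages and bits depend only on $e$.

To make the payment in stage $l_j$, the program must survive line (iv) up to that stage. It must also guess correctly in stages $l_1,\ldots,l_{j-1}$. These events involve disjoint sets of fresh coins, so the probability is at most $2^{1-j}W_k/W_{l_j}$. Later payments therefore contribute $O(\sum_j2^{1-j}W_k)=O(W_k)$ steps.

Hence $V(s)=O(W_k)=O(B(2^k))=O(B(|s|))$. During line (iv) we get $V(s)=O(2^k+W_{k+1})=O(B(|s|))$. Before stage 0 we get $V(s)=O(1)$, because the constants above do not depend on $e$.

### B.2 There is no effective certificate

A certificate for the runtime is also one for the ticks. So suppose that $C$ is an effective certificate for the ticks, with initial pair $(s_0,q_0)$.

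Assign a credit to each finite run as follows. Start with $q_0$, and at every step follow the first split found in a fixed enumeration of $C$. The credit is a computable nonnegative function of the run, and it has three properties.

- A deterministic step lowers it by at least the cost of that step.
- Before a fair coin, it is at least the average of the two possible credits afterwards.
- Consequently, a fair coin at most doubles it.

For $e\in\mathbb N$ and a nonempty word $u$, consider the run in which the first loop produces $e$, all coins in line (iv) show heads, and the guesses spell $u$. Cut this run immediately after its last guess.

If the run exists, let $g(e,u)$ be its credit divided by $W_k$, where $k$ is the current stage. For the first guess we take $k=0$. Otherwise $g(e,u)$ is undefined.

The function $g$ is partial computable, by simulation of $P_B$. Fix $e$ with $\varphi_e=g$.

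On this input, $M$ outputs infinitely many bits $a_1,a_2,\ldots$. Indeed, suppose that it has output the word $u$, possibly empty. The run with guesses $u$ passes all its comparisons and reaches one more guess. So $g(e,u0)$ and $g(e,u1)$ are both defined, and $M$ outputs another bit.

Put $\gamma_j=g(e,a_1\cdots a_j)$. Suppose that the $j$-th guess is made in stage $k$ and confirmed in stage $l$. Just after the guess the credit is $W_k\gamma_j$. The run then passes $\beta(l)-\beta(k)$ coins and afterwards pays $W_l$. So just before the next guess the credit is at most

$$2^{\beta(l)-\beta(k)}\,W_k\gamma_j-W_l=W_l(\gamma_j-1).$$

One of the two outcomes of that guess has at most this credit, and $a_{j+1}$ is an outcome of least credit. Hence

$$\gamma_{j+1}\le\gamma_j-1\qquad\text{for all } j\ge1 .$$

This contradicts $\gamma_j\ge0$. Lemmas 1 and 2 give the remaining claims. ∎

**The program of Figure 1.** Section B.2 did not use (5), so it applies to Figure 1 with $\beta(k)=k$ and $W_k=t$. There a stage takes $O(1)$ steps apart from its payment, and the calculation of Section B.1 gives $V=O(t)$.

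## C Proof of Theorem 3

If $\sum1/B(n)$ converges, use Theorem 2. Otherwise put $\alpha_i=2^i/W_i$. Then $\sum\alpha_i=\infty$ and $\alpha_i=o(1/i)$.

**The program.** It chooses $e$ as in Figure 2 and then runs stages that consist of lines (iii) and (iv) only. Stages are grouped into *rounds*. A round that starts at stage $k$ consists of the stages $k,\ldots,l-1$, where $l$ is least with

$$\sum_{k\le i<l}\alpha_i\ge1 .$$

These sums are bounded, and $l/k\to\infty$ because $\alpha_i=o(1/i)$.

At the start of a round, the program records $k$, clears its scratch counters and makes a guess $b$. The resulting configuration $s(e,k,b)$ is determined by $e$, $k$ and $b$, and has size $O(e+2^k)$.

At the end of the round, it stops unless $b$ equals a bit $a$ defined as follows. Run a universal Turing machine for $t=2^{l+1}$ steps on program $e$ with each of the inputs $(e,k,0)$ and $(e,k,1)$. If both runs return rationals, $a$ is the bit with the smaller result, with ties going to 0. Otherwise $a=0$.

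This comparison and the test for the end of a round are polynomial-time guards, because $t$ and $e$ are variables of the program.

**Expected runtime.** Start in stage $k$, before its coins. A stage $i$ that lies $j\ge0$ rounds later is entered with probability at most $2^{1-j}W_k/W_i$ and takes $O(2^i)$ steps. The $\alpha_i$ have a bounded sum in each round, so the expected runtime is $O(W_k)$. As in Section B.1, the program runs within $O(B)$.

**Diagonalization.** Suppose that $\Phi$ is a rational runtime potential computable in polynomial time. Let $e$ be a program for the map $(e',k,b)\mapsto\Phi(s(e',k,b))$. At $e'=e$ and at the starting stages $k$ of rounds, it takes time $2^{O(k)}$. Since $l/k\to\infty$, both simulations finish in all sufficiently late rounds.

Follow the run with this $e$ in which all coins in line (iv) show heads and all guesses are right. Let $\gamma_j$ be the value of $\Phi/W_k$ just after the $j$-th guess.

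Stage $i$ makes at least $2^i$ deterministic steps before its coins, and the coins multiply $\Phi$ by at most $W_{i+1}/W_i$. So the stage lowers the normalized potential by at least $\alpha_i$, and a round lowers it by at least 1.

In late rounds the right guess is one of least potential. Thus $\gamma_{j+1}\le\gamma_j-1$ for all large $j$, which is impossible. ∎

## D Proof of Theorem 4

**1 implies 2.** Let $V(s)\le B(|s|)$ at reachable configurations. Consider the functions $\Phi$ from configurations to $\mathbb N$ that obey $\Phi(s)\le2B(|s|)$ everywhere and satisfy (1), with unit costs, at reachable configurations.

Reachability is enumerable, so these functions form a computably bounded $\Pi^0_1$ class. The class contains $\lceil2V\rceil$, extended by zero, because

$$\lceil2V(s)\rceil\ge2+2\mu(V)\ge1+\mu(\lceil2V\rceil).$$

Hence $X$ computes a member. Item 2 clearly implies item 3.

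**3 implies 1.** Fix a counter machine that computes $i\mapsto\psi_i(i)$. Let $D$ be the set of binary words $u$ such that, for no $i<|u|$, this machine returns $u_i$ on input $i$ within $|u|$ steps. Then $D$ is a computable tree, and each of its infinite paths has PA degree.

Let $\tau_k$ be the word of length $k$ whose $i$-th bit is 1 exactly when the machine returns 0 on input $i$ within $k$ steps. Then $\tau_k\in D$.

Fix also a counter machine $E$ that enumerates the halting set without repetition, starting from zero counters. Consider a counter program that enters stage $k$ with a word $u$ of length $k$, stored as a number, and with $t=2\cdot4^k$. In stage $k$ it does the following.

1. It runs one step of $E$.
2. If that step outputs a number $n$, necessarily at most $k$, and $u=\tau_k$, it ticks $16^k2^{-n}$ times.
3. It quadruples $t$ and appends a random bit to $u$.
4. It flips three coins and stops unless all show heads.

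The size in stage $k$ is at least $4^k$, and the stage takes $O(4^k)$ steps apart from its payment. From anywhere in stage $k$, a stage $l>k$ is entered with probability at most $8^{k+1-l}$. It is entered with the word $\tau_l$ with probability at most $16^{k+1-l}$. Since $E$ never repeats a number, the expected runtime is

$$O\Big(\sum_{l\ge k}8^{k-l}4^l+16^k\sum_n2^{-n}\Big)=O(16^k).$$

So the program runs within $O(n^2)$.

Let $\Phi$ be an $X$-computable runtime potential. Let $s_u$ be the configuration at the start of stage $|u|$ with word $u$, and put $\nu(u)=16^{-|u|}\Phi(s_u)$. Applying (1) through one stage gives

$$\nu(u)\ge\nu(u0)+\nu(u1),\qquad \nu(\tau_k)\ge2^{-n}\ \text{ if } E \text{ outputs } n \text{ in stage } k. \tag{6}$$

*Case 1: there are a path $Z$ of $D$ and a rational $\delta>0$ with $\nu\ge\delta$ on all prefixes of $Z$.* By (6), only finitely many infinite binary sequences have $\nu\ge\delta$ on all their prefixes. They form a $\Pi^0_1$ class relative to $X$. Each member of a finite such class is isolated, and hence $X$-computable. So $X$ computes $Z$.

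*Case 2: there is no such path.* For each $n$, the set $\{u\in D:\nu(u)\ge2^{-n}\}$ is a tree without an infinite path, so it is finite. Using $X$, search for a level $k$ at which all words of $D$ have $\nu<2^{-n}$. By (6), the number $n$ is not output in any stage from $k$ on. Thus $X$ decides the halting set, which has PA degree. ∎

## E Proof of Theorem 5

**1 implies 2.** Let $\mathbb E_s[T^2]\le p(|s|)$ for a positive integer polynomial $p$, and put $N=8p(|s|)$. Then

$$0\le V(s)-\sum_{i<N}\Pr\nolimits_s[T>i]\le\mathbb E_s[T^2]/N\le\tfrac18 .$$

Each probability in the sum is the acceptance probability of a circuit that can be built in polynomial time. Deciding whether such a probability is at most $j/k$ or at least $(j+1)/k$, with $k$ in unary, is in promise-BPP. By assumption, each probability can therefore be approximated within $1/(8N)$ in deterministic polynomial time.

This gives a polynomially bounded, polynomial-time rational function $\widetilde V\ge0$ with $|\widetilde V-V|\le\frac14$ at reachable configurations. The function $2\widetilde V$ is a runtime potential, since

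$$2\widetilde V(s)\ge2V(s)-\tfrac12\ge\tfrac32+2\mu(V)\ge1+\mu(2\widetilde V).$$

**2 implies 1.** Take a problem in promise-BPP. Let $R$ be an algorithm for it that always halts in polynomial time and errs with probability at most $2^{-|x|}$ on inputs $x$ in the promise.

Consider the machine that starts in a configuration $s_x$, flips a coin $b$, and runs $R$ on $x$ with fresh coins. If the answer differs from $b$, it halts. Otherwise it erases its work tapes and returns to $s_x$.

Each new round is the last with probability $\frac12$, whether or not $x$ satisfies the promise. So the second moments are polynomial at all reachable configurations.

Let $\Phi$ be given by item 2. Put $S=\Phi(s_x)$, and let $\Phi_b$ be the potential just after the coin shows $b$. Then

$$S\ge1+\tfrac12(\Phi_0+\Phi_1).$$

Suppose that $x$ satisfies the promise and has answer $a$. After the guess $a$, the machine returns to $s_x$ with probability at least $1-2^{-|x|}$. Since $S$ is polynomially bounded, for all long enough $x$ we have

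$$\Phi_a\ge(1-2^{-|x|})\,S>S-1 .$$

It follows that $\Phi_{1-a}\le2(S-1)-\Phi_a<S-1$. Comparing $\Phi_0$ with $\Phi_1$ therefore finds $a$ in deterministic polynomial time. The finitely many shorter inputs are handled by a table. ∎
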